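# Robust Inference for Weighted Estimands without a Bonferroni Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vilfort (2026) constructs a confidence interval that covers each estimand in a class of weighted averages with probability at least $1-(\alpha+\beta)$, where $\alpha$ is spent on sampling error and $\beta$ on an upper confidence bound for effect heterogeneity. I show that the two error rates need not be added. For $\alpha,\beta\le 0.1$, the same interval centered at the GLS estimator has coverage at least $1-\max\{\alpha,\beta\}$, for any number of groups, covariance matrix, and class of weights. This bound is sharp, and it holds uniformly in large samples with an estimated covariance matrix. For arbitrary centers, worst-case coverage is strictly above $1-(\alpha+\beta)$ and tends to $1-\max\{\alpha,\beta\}$ as the number of groups grows, although it can fall below this limit with two groups. A modified interval that uses one additional regressor has level $1-\max\{\alpha,\beta\}$ for every choice of baseline weights.

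## 1 Introduction

Event studies and multisite experiments are usually summarized by a weighted average of group-level effects. When effects differ across groups, so do the averages that different readers care about. A confidence interval (CI) for the researcher's average then says little about the others.

Vilfort (2026) proposes a *robust CI* that is valid for every weighting scheme in a given class. He first constructs a level $1-\beta$ upper confidence bound (UCB) for heterogeneity, and then widens a level $1-\alpha$ interval by the largest bias that this bound allows. His main coverage result, Proposition 6, guarantees level $1-(\alpha+\beta)$. Under the default $\alpha=\beta=0.05$, the researcher therefore reports a 90% interval built from two 95% ingredients.

In this paper, I show that this is a 95% interval when it is centered at the generalized least squares (GLS) estimator. That center is available for every class, and it is the default for Vilfort's benchmark bounded variance class. More generally, the worst-case error rate is exactly $\max\{\alpha,\beta\}$ whenever $\alpha,\beta\le0.1$.

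The Bonferroni argument counts a failure of either ingredient as a failure of the interval. However, a small failure of one is usually offset by slack in the other. To quantify this, I bound the amount by which the UCB can fall short of the truth. The form of this bound does not depend on the number of groups, and it reduces coverage to an inequality for two scalar random variables.

Other centers are correlated with the UCB. For these, I show that the Bonferroni bound is conservative by an amount that depends only on $(\alpha,\beta)$, and that the whole correction disappears as either the number of groups or the heterogeneity grows. A two-group example shows that it does not disappear in every finite problem. I therefore also give a modified interval that removes the dependence and has level $1-\max\{\alpha,\beta\}$ in all cases.

Two-step procedures that add the error rates of their steps appear in Berger and Boos (1994) and Romano, Shaikh and Wolf (2014). McCloskey (2017) reduces their conservativeness by computing adjusted levels. Here the adjustment has a closed form. The folded normal critical value comes from bias-aware inference, where the bias bound is taken as known (Armstrong and Kolesár, 2018). Stoye (2020) finds, in a different problem, that uncorrelated estimators of two bounds permit a smaller critical value. Taking the union of conventional CIs is the intersection-union method of Berger (1982), which Bei (2023) refines. The idea that averaging independent errors lowers tail probabilities goes back to Proschan (1965) for symmetric log-concave variables and Diaconis and Perlman (1990) for gamma variables. Those results do not apply directly here, because the UCB is a nonlinear statistic with an atom at zero.

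Section 2 sets up the model. Section 3 gives the two underlying inequalities. Section 4 contains the main results, Propositions 3–5. Section 5 treats estimated covariance matrices, Section 6 discusses implementation, and Section 7 concludes. Proofs are in the appendices.

## 2 Model Setting

I use the setting of Vilfort (2026). There are $K\ge2$ groups with parameters $\theta\in\mathbb R^K$. Each $w$ in $\mathcal W=\{w:\mathbf 1'w=1\}$ defines an estimand $\tau_w=w'\theta$ and an estimator $\hat\tau_w=w'\hat\theta$.

**Assumption 1.** $\hat\theta\sim N(\theta,\Sigma)$, with $\Sigma$ known and positive definite.

**Assumption 2.** The class of alternative weights $\Lambda$ is a nonempty compact convex subset of $\mathcal W$.

I maintain both assumptions outside Section 5. Throughout, $\alpha,\beta\in(0,0.1]$. I write $\phi$ and $\Phi$ for the standard normal density and CDF, $\bar\Phi=1-\Phi$, and $z_p=\Phi^{-1}(p)$.

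### 2.1 The Robust CI

Let $\|v\|_\Sigma=\sqrt{v'\Sigma v}$ and $\sigma_w=\|w\|_\Sigma$. The GLS weights, the heterogeneity, and the maximum distance from $w$ are
$$
w_{\rm GLS}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad H(\theta)=\min_{\gamma\in\mathbb R}\|\theta-\gamma\mathbf 1\|_{\Sigma^{-1}},\qquad D_w=\max_{\lambda\in\Lambda}\|\lambda-w\|_\Sigma .
$$
Put $\eta=H(\theta)$ and $d=K-1$. The statistic $X=H(\hat\theta)^2$ is chi-squared with $d$ degrees of freedom and noncentrality $\eta^2$.

Let $F_d(x,y)$ be the CDF of this distribution at noncentrality $y$, and let $x(y)$ be its $\beta$-quantile. The quantile is continuous, strictly increasing, and unbounded in $y$. The heterogeneity UCB $\hat\eta\ge0$ solves $x(\hat\eta^2)=X$ if $X>x(0)$, and equals zero otherwise.

In the two-sided case, let $\mathrm{cv}(s)$ be the $(1-\alpha)$-quantile of $|N(s,1)|$. The robust CI centered at $w$ is
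$$
CI_w^*=\big[\hat\tau_w\pm\sigma_w\,\mathrm{cv}(\hat\eta D_w/\sigma_w)\big].
$$
The one-sided versions keep one endpoint and use $\mathrm{cv}(s)=s+z_{1-\alpha}$. All coverage results below hold for all three versions. Vilfort's default center is the minimizer of $D_w$ over $w\in\Lambda$.

**Example (Bounded Variance).** Since $\sigma_\lambda^2=\sigma_{w_{\rm GLS}}^2+\|\lambda-w_{\rm GLS}\|_\Sigma^2$, a class $\{\lambda\in\mathcal W:\sigma_\lambda\le\bar\sigma\}$ is a ball around $w_{\rm GLS}$. Its default center is $w_{\rm GLS}$. △

**Example (Truncated Simplex).** Let $\Lambda=\{\lambda\in\mathcal W:\lambda\ge(1-\epsilon)\mathbf 1/K\}$ with $\epsilon\in(0,1]$. If $\Sigma$ is proportional to the identity, the default center is $\mathbf 1/K=w_{\rm GLS}$. For other $\Sigma$, the default center generally differs from $w_{\rm GLS}$. △

### 2.2 The Noncoverage Event

Let the columns of $O$ be an orthonormal basis of $(\Sigma^{-1/2}\mathbf 1)^\perp$. Define $Y=O'\Sigma^{-1/2}\hat\theta$, $\mu=O'\Sigma^{-1/2}\theta$, and $v_\lambda=O'\Sigma^{1/2}\lambda$. Then $Y\sim N(\mu,I_d)$ is independent of $\hat\tau_{w_{\rm GLS}}$, with $X=\|Y\|^2$ and $\eta=\|\mu\|$. Moreover,
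$$
\hat\tau_\lambda=\hat\tau_{w_{\rm GLS}}+v_\lambda'Y,\qquad \tau_\lambda=\tau_{w_{\rm GLS}}+v_\lambda'\mu,\qquad \|\lambda-w\|_\Sigma=\|v_\lambda-v_w\|. \tag{1}
$$
Fix $\lambda\in\Lambda$ and write
$$
W=\frac{\tau_\lambda-\hat\tau_w}{\sigma_w}\sim N(b_0,1),\qquad c=\frac{D_w}{\sigma_w},\qquad b=c\eta,\qquad \hat b=c\hat\eta .
$$
By (1) and the Cauchy–Schwarz inequality, $|b_0|\le b$. Let $V$ equal $|W|$, $W$, or $-W$ for the two-sided, upper, or lower interval. In each case,
$$
\{\tau_\lambda\notin CI_w^*\}=\mathcal N:=\{V>\mathrm{cv}(\hat b)\}. \tag{2}
$$

## 3 Bounding the Shortfall of the Heterogeneity UCB

The Bonferroni argument uses only the fact that $\hat\eta<\eta$ with probability at most $\beta$. The first result also controls the size of a shortfall, and the size of the slack when there is none. Let $U=F_d(X,\eta^2)$, which is uniform on $(0,1)$.

**Proposition 1.** *For every $d\ge1$ and $\eta>0$, there is a constant $h=h(d,\beta,\eta)>0$ such that, with probability one,*
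$$
\log(U/\beta)\le h\,(\hat\eta^2-\eta^2).
$$

*Proof.* See Appendix A.1.

Conditional on a failure of the UCB, $\eta^2-\hat\eta^2$ is thus bounded by an exponential variable with mean $1/h$. The same $h$ governs the slack, so its value never needs to be computed. The next result shows that slack outweighs shortfall.

**Proposition 2.** *Let $X$ be chi-squared with $d\ge1$ degrees of freedom and noncentrality $\eta^2$, and let $\hat\eta$ be its UCB. Let $W\sim N(b_0,1)$ be independent of $X$, where $|b_0|\le c\eta$ and $c\ge0$. Then*
$$
\mathbb P\{V>\mathrm{cv}(c\hat\eta)\}\le\max\{\alpha,\beta\}.
$$

*Proof.* See Appendix A.2.

Independence alone would give only $\alpha+\beta-\alpha\beta$, which is $0.0975$ at the default levels. Proposition 2 gives $0.05$.

## 4 Robust Inference Procedures

### 4.1 The GLS Center

**Proposition 3.** *For every $K$, $\Sigma$, and $\Lambda$,*
$$
\mathbb P_\theta\{\tau_\lambda\in CI^*_{w_{\rm GLS}}\}\ge1-\max\{\alpha,\beta\},\qquad\forall\lambda\in\Lambda,\quad\forall\theta .
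$$
*The bound is sharp. For every $K$, $\Sigma$, and center $w$, the infimum of the coverage probability of $CI_w^*$ over $(\Lambda,\lambda,\theta)$ is at most $1-\max\{\alpha,\beta\}$. For $w=w_{\rm GLS}$, this remains true if $\Lambda$ ranges only over bounded variance classes.*

*Proof.* See Appendix A.3.

Applying the bound to the weights that minimize and maximize $\lambda'\theta$ gives simultaneous coverage of $\{\tau_\lambda:\lambda\in\Lambda\}$ at level $1-2\max\{\alpha,\beta\}$ in the two-sided case. At the default levels, this raises Vilfort's simultaneous guarantee from 85% to 90%.

### 4.2 Arbitrary Centers

**Proposition 4.** *The following statements hold when $w\in\mathcal W$ is unrestricted.*

*(i) There is a $\delta>0$, depending only on $(\alpha,\beta)$, such that for every $K$, $\Sigma$, $\Lambda$, and $w$,*
$$
\mathbb P_\theta\{\tau_\lambda\in CI_w^*\}\ge1-(\alpha+\beta)+\delta,\qquad\forall\lambda\in\Lambda,\quad\forall\theta .
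$$

*(ii) Along any sequence of $(K,\Sigma,\Lambda,w,\lambda,\theta)$ with $\lambda\in\Lambda$ and $K+H(\theta)\to\infty$,*
$$
\liminf\ \mathbb P_\theta\{\tau_\lambda\in CI_w^*\}\ge1-\max\{\alpha,\beta\}.
$$
*In particular, the worst-case coverage over $(\Sigma,\Lambda,w,\lambda,\theta)$ converges to $1-\max\{\alpha,\beta\}$ as $K\to\infty$.*

*(iii) Let $K=2$ and $\alpha=\beta$, let $\Lambda$ be the simplex, and let $w$ be its default center. Then coverage is strictly below $1-\alpha$ for some $\Sigma$, $\theta$, and $\lambda\in\Lambda$.*

*Proof.* See Appendix A.4.

Part (iii) shows that Proposition 3 cannot extend to all centers and all $K$. The constant that the proof yields in part (i) is very small, but it has a useful consequence.

**Remark (A Nested Interval).** In the two-sided case, let
$$
J=\bigcup_{\lambda\in\Lambda}[\hat\tau_\lambda\pm z_{1-\delta/2}\sigma_\lambda].
$$
By part (i), $CI_w^*\cap J$ still has level $1-(\alpha+\beta)$. For the GLS center, one can take $\delta=\min\{\alpha,\beta\}$.

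Let $R(\theta)=\max_\Lambda\tau_\lambda-\min_\Lambda\tau_\lambda$ be the range of the estimands. The length of $J$ is at most $R(\theta)+R(\hat\theta-\theta)+2z_{1-\delta/2}\max_\Lambda\sigma_\lambda$. If $\Sigma$ is replaced by $\Sigma/n$, the intersection therefore has length at most $R(\theta)+O_p(n^{-1/2})$. The length of $CI_w^*$ instead converges to $2H(\theta)D_w$. For the truncated simplex with $\Sigma=I$, $w=\mathbf 1/K$, and effects split evenly between $1$ and $-1$, this limit is $\sqrt{K-1}\,R(\theta)$. △

### 4.3 Removing the Correction for Any Baseline

The obstacle in part (iii) is that $\hat\tau_w$ depends on $Y$. By (1), it does so through a single linear combination, which can be removed from the heterogeneity statistic.

Let $\mathcal A\subseteq\mathcal W$ be an affine subspace of dimension $m$ that contains $w_{\rm GLS}$. Let $\pi(\lambda)$ be the $\|\cdot\|_\Sigma$-projection of $\lambda$ onto $\mathcal A$. Let $X_{\mathcal A}$ be the residual sum of squares from the GLS regression of $\hat\theta$ on the span of $\{\Sigma a:a\in\mathcal A\}$. Compute the UCB $\hat\eta_{\mathcal A}$ from $X_{\mathcal A}$ with $K-1-m$ degrees of freedom, and set $\hat\eta_{\mathcal A}=0$ if $m=K-1$. Define
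$$
CI_{\mathcal A}=\bigcup_{\lambda\in\Lambda}\left[\hat\tau_{\pi(\lambda)}\pm\sigma_{\pi(\lambda)}\,\mathrm{cv}\!\left(\frac{\hat\eta_{\mathcal A}\,\|\lambda-\pi(\lambda)\|_\Sigma}{\sigma_{\pi(\lambda)}}\right)\right], \tag{3}
$$
with one-sided versions as before. This set is an interval, because $\Lambda$ is connected and the endpoints are continuous in $\lambda$.

**Proposition 5.** *For every $K$, $\Sigma$, $\Lambda$, and $\mathcal A$ as above,*
$$
\mathbb P_\theta\{\tau_\lambda\in CI_{\mathcal A}\}\ge1-\max\{\alpha,\beta\},\qquad\forall\lambda\in\Lambda,\quad\forall\theta .
$$

*Proof.* See Appendix A.5.

The choice $\mathcal A=\{w_{\rm GLS}\}$ gives $CI^*_{w_{\rm GLS}}$, and $\mathcal A=\mathcal W$ gives the union of conventional CIs. For a baseline $w\ne w_{\rm GLS}$, take $\mathcal A$ to be the line through the two points, so that the regressors are $\mathbf 1$ and $\Sigma w$. The interval then depends on $\hat\theta$ only through $(\hat\tau_w,\hat\tau_{w_{\rm GLS}},\hat\eta_{\mathcal A})$, and it reduces to the conventional CI when $\Lambda=\{w\}$. It need not be contained in $CI_w^*$.

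## 5 Uniform Asymptotic Validity

Fix $K$. Under $P_n\in\mathcal P_n$, there is a parameter $\theta_n$ and a target class $\Lambda_{0,n}\subseteq\mathcal W$. The researcher has estimates $\hat\theta_n$, a positive definite matrix $\hat\Sigma_n$, and a nonempty compact convex class $\hat\Lambda_n\subseteq\mathcal W$. Let $\hat w_n$ be the GLS weights under $\hat\Sigma_n$. Let $CI_n^*$ be the robust CI computed from $(\hat\theta_n,\hat\Sigma_n/n,\hat\Lambda_n)$ and centered at $\hat w_n$.

**Assumption 3.** For any $P_n\in\mathcal P_n$ and $\lambda_n\in\Lambda_{0,n}$, every subsequence has a further subsequence along which

1. $\sqrt n(\hat\theta_n-\theta_n)\to_dN(0,\Sigma)$ and $\hat\Sigma_n\to_p\Sigma$ for a positive definite $\Sigma$;
2. $\hat D_n:=\max_{\lambda\in\hat\Lambda_n}\|\lambda-\hat w_n\|_{\hat\Sigma_n}\to_pD$ for a constant $D\in(0,\infty)$;
3. $P_n\{\lambda_n\in\hat\Lambda_n\}\to1$.

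These properties follow from the conditions under which Vilfort (2026, Section 5) obtains asymptotic level $1-(\alpha+\beta)$.

**Proposition 6.** *Under Assumption 3,*
$$
\liminf_{n\to\infty}\ \inf_{P_n\in\mathcal P_n}\ \inf_{\lambda\in\Lambda_{0,n}}P_n\{\lambda'\theta_n\in CI_n^*\}\ge1-\max\{\alpha,\beta\}.
$$

*Proof.* See Appendix B.

## 6 Practical Implementation

**Recipe.** For a robust CI at level $1-\alpha\ge0.9$ in the normal model:

1. Set $\beta=\alpha$.
2. If the GLS center is used, report $CI^*_{w_{\rm GLS}}$.
3. If another baseline $w$ is preferred, regress $\hat\theta$ on $(\mathbf 1,\Sigma w)$ by GLS and report (3).

For comparison, a 95% guarantee from the Bonferroni bound with an equal split requires $\alpha=\beta=0.025$. The interval in step 2 always lies strictly inside that one. When $D_w>0$ and $H(\hat\theta)$ is large, the half-length is approximately $D_wH(\hat\theta)+z(\sigma_w+D_w)$, and $z$ falls from $1.960$ to $1.645$. When both UCBs are zero, the two-sided critical value falls from $2.241$ to $1.960$.

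## 7 Conclusion

At conventional levels, inferring heterogeneity from the data need not lower the confidence level of a robust CI. For the GLS center, the worst-case error rate is exactly the larger of the two nominal rates. For other centers, the same rate holds in the limit of many groups, and it holds in finite samples for the modified interval (3).

I have not determined whether the unmodified interval has level $1-\max\{\alpha,\beta\}$ for every center at a fixed $K\ge3$. I have also not tried to optimize the threshold $0.1$ on the nominal rates.

## References

Armstrong, T. B., and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Bakry, D., and M. Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae* 123, 259–281.

Bei, X. (2023). Inference on union bounds with applications to DiD, RDD, bunching, and structural counterfactuals. Working paper, Duke University.

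Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24, 295–300.

Berger, R. L., and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89, 1012–1016.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics* 214, 547–563.

Diaconis, P., and M. D. Perlman (1990). Bounds for tail probabilities of weighted sums of independent gamma random variables. In *Topics in Statistical Dependence*, IMS, 147–166.

Finner, H., and M. Roters (1997). Log-concavity and inequalities for chi-square, F and beta distributions with applications in multiple comparisons. *Statistica Sinica* 7, 771–787.

Karlin, S., and A. Novikoff (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* 13, 1251–1279.

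McCloskey, A. (2017). Bonferroni-based size-correction for nonstandard testing problems. *Journal of Econometrics* 200, 17–35.

Proschan, F. (1965). Peakedness of distributions of convex combinations. *Annals of Mathematical Statistics* 36, 1703–1706.

Romano, J. P., A. M. Shaikh, and M. Wolf (2014). A practical two-step method for testing moment inequalities. *Econometrica* 82, 1979–2002.

Stoye, J. (2020). A simple, short, but never-empty confidence interval for partially identified parameters. arXiv:2010.10484.

Thiruvenkatachar, V. R., and T. S. Nanjundiah (1951). Inequalities concerning Bessel functions and orthogonal polynomials. *Proceedings of the Indian Academy of Sciences A* 33, 373–384.

Vilfort, V. (2026). Robust inference for weighted estimands. arXiv:2607.07524.

## Appendix A. Proofs for the Normal Model

I first record some properties of the critical value. For $s\ge0$, let $q_p(s)$ be the $p$-quantile of $|N(s,1)|$. Differentiating $\Phi(q_p-s)-\Phi(-q_p-s)=p$ gives
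$$
q_p'(s)=\tanh\big(s\,q_p(s)\big). \tag{4}
$$
Also, $q_p(s)-s$ decreases to $z_p$ as $s\to\infty$. Hence, in both the one-sided and two-sided cases, $\mathrm{cv}$ is increasing, convex, and 1-Lipschitz. It satisfies $\mathrm{cv}(s)\ge s+z_{1-\alpha}$, and $\mathrm{cv}'(s)>0$ for $s>0$.

Raising $\alpha$ lowers $\mathrm{cv}$, and raising $\beta$ lowers $\hat\eta$. Thus, when bounding noncoverage by $\max\{\alpha,\beta\}$, I may assume $\alpha=\beta$.

### A.1 Proof of Proposition 1

Let $f_k(x,y)$ be the chi-squared density with $k$ degrees of freedom and noncentrality $y$. The Poisson mixture representation gives
$$
\partial_yF_k=-f_{k+2},\qquad\partial_yf_k=\tfrac12(f_{k+2}-f_k),\qquad\partial_xf_{k+2}=\tfrac12(f_k-f_{k+2}).
$$
The modified Bessel functions satisfy the Turán inequality $I_{\nu-1}(u)I_{\nu+1}(u)\le I_\nu(u)^2$ for $\nu,u>0$ (Thiruvenkatachar and Nanjundiah, 1951). Since $f_k=\frac12e^{-(x+y)/2}(x/y)^{(k-2)/4}I_{k/2-1}(\sqrt{xy})$, it follows that
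$$
f_kf_{k+4}\le f_{k+2}^2,\qquad k\ge1. \tag{5}
$$
I use two consequences of (5).

First, $f_k\,\partial_y^2f_k-(\partial_yf_k)^2=\frac14(f_kf_{k+4}-f_{k+2}^2)\le0$, so $f_k$ is log-concave in $y$. The tail integral $F_d(x,y)=\int_y^\infty f_{d+2}(x,u)\,du$ is therefore log-concave in $y$ as well. This property is known; see Finner and Roters (1997).

Second, define
$$
g(y)=\frac{f_{d+2}(x(y),y)}{\beta}=-(\partial_y\log F_d)(x(y),y)>0 .
$$
Differentiating $F_d(x(y),y)=\beta$ gives $x'(y)=f_{d+2}/f_d$. Hence
$$
\beta g'(y)=\tfrac12(f_{d+4}-f_{d+2})+\tfrac12(f_d-f_{d+2})\frac{f_{d+2}}{f_d}=\frac{f_df_{d+4}-f_{d+2}^2}{2f_d}\le0 .
$$

For every $y\ge0$, concavity and then the monotonicity of $g$ yield
$$
\log F_d(x(y),\eta^2)-\log\beta\le g(y)(y-\eta^2)\le g(\eta^2)(y-\eta^2).
$$
The definition of the UCB implies $X\le x(\hat\eta^2)$. Taking $y=\hat\eta^2$ proves the result with $h=g(\eta^2)$. ∎

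### A.2 Proof of Proposition 2

Assume $\alpha=\beta$. If $b=c\eta=0$, then $b_0=0$ and the probability is at most $\mathbb P\{V>\mathrm{cv}(0)\}=\alpha$. Suppose from now on that $b>0$.

**Step 1: Reduction to a scalar inequality.** Let $t$ equal $V$ minus its $(1-\alpha)$-quantile, and let $L=\log(U/\alpha)$. These variables are independent, and $\mathbb P\{t>0\}=\mathbb P\{L<0\}=\alpha$. Since $|b_0|\le b$, we have $t\ge V-\mathrm{cv}(b)$.

Put $a=b\,\mathrm{cv}'(b)>0$. On $\mathcal N$, convexity of $\mathrm{cv}$ gives $t>a(\hat\eta/\eta-1)$, so $0\le\hat\eta/\eta<1+t/a$. By Proposition 1,
$$
\mathcal N\subseteq\{t>-a,\ L<\kappa\psi(t)\},\qquad\psi(u)=2u+u^2/a,\qquad\kappa=h\eta^2/a .
$$

Let $t_+,t_-,L_+,L_-$ be independent, with the laws of $t$ given $t>0$, $-t$ given $t<0$, $L$ given $L>0$, and $-L$ given $L<0$. Then $L_-$ is standard exponential. The variable $L_+$ has density proportional to $e^u$ on $(0,\log(1/\alpha))$.

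For $0\le u\le a$, we have $\psi(-u)\le-u$. In particular, $\mathcal N$ does not meet $\{t<0,L>0\}$. Summing over the other three sign patterns gives
$$
\mathbb P(\mathcal N)\le\alpha^2+\alpha(1-\alpha)\Big[\mathbb P\{\psi(t_+)>L_+/\kappa\}+\mathbb P\{t_-<\min(a,L_-/\kappa)\}\Big].
$$
It therefore suffices to prove that, for all $a,\kappa>0$,
$$
\mathbb P\{\psi(t_+)>L_+/\kappa\}\le\mathbb P\{t_-\ge\min(a,L_-/\kappa)\}. \tag{6}
$$

**Step 2: Bounds on $t_+$ and $t_-$.** For $p>p'$, equation (4) shows that $q_p(s)-q_{p'}(s)$ is nondecreasing in $s$. Its limit is $z_p-z_{p'}$. Thus each difference of quantiles of $V$ lies between the corresponding differences for $|N(0,1)|$ and $N(0,1)$. This includes the one-sided case.

The quantiles of $t_+$ and $t_-$ are such differences. Hence, for $u\ge0$,
$$
\mathbb P\{t_+>u\}\le\frac{\bar\Phi(z_{1-\alpha}+u)}{\bar\Phi(z_{1-\alpha})},\qquad
\mathbb P\{t_->u\}\ge\frac{\max\{2\Phi(z_{1-\alpha/2}-u)-1,0\}}{2\Phi(z_{1-\alpha/2})-1}.
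$$
Both $\bar\Phi$ and $2\Phi-1$ are log-concave on $(0,\infty)$, so both bounds are weakest at $\alpha=0.1$.

At $\alpha=0.1$, the second bound is concave on $[0,1.3]$. It equals one at zero and exceeds $0.29$ at $1.3$. Therefore
$$
\mathbb P\{t_->u\}\ge1-0.55u\ge e^{-u},\qquad0\le u\le1.3, \tag{7}
$$
where the last inequality follows from convexity and $e^{-1.3}<0.285$.

At $\alpha=0.1$, the first bound is $\Gamma(u)=10\,\bar\Phi(z_{0.9}+u)$. This function is convex and decreasing. It is the survival function of the overshoot $Z_+$ of a standard normal above $z_{0.9}=1.2815\ldots$. The normal hazard rate is increasing and equals $r=10\phi(z_{0.9})=1.7549\ldots$ at $z_{0.9}$. Consequently,
$$
\Gamma(u)\le e^{-1.75u},\qquad\mathbb EZ_+=r-z_{0.9}<0.474,\qquad\mathbb EZ_+^2=1-z_{0.9}(r-z_{0.9})<0.394. \tag{8}
$$

**Step 3: Replacing $L_+$ by an exponential variable.** The mean of $L_+$ is $\ell=\log(1/\alpha)/(1-\alpha)-1$. It is decreasing in $\alpha$ and exceeds $1.55$ at $\alpha=0.1$.

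The density of $L_+$ minus that of $\ell L_-$ is increasing on $(0,\log(1/\alpha))$ and negative beyond it. Since the two laws have equal mass and equal mean, this difference has sign pattern $-,+,-$. It follows that $\mathbb E\varphi(L_+)\le\mathbb E\varphi(\ell L_-)$ for bounded convex $\varphi$ on $[0,\infty)$. To see this, subtract from $\varphi$ the line that agrees with it at the two sign changes, as in Karlin and Novikoff (1963).

On $[0,\infty)$, the inverse $\psi^{-1}$ is concave and increasing. Thus $\varphi(u)=\Gamma(\psi^{-1}(u/\kappa))$ is convex and decreasing. The left side of (6) is then at most
$$
\mathbb E\varphi(L_+)\le\mathbb E\varphi(1.55L_-)=\mathbb EA(L_-/\kappa),\qquad A(u)=\Gamma\big(\psi^{-1}(1.55u)\big).
$$
The right side of (6) is $\mathbb EB(L_-/\kappa)$, where $B(u)=\mathbb P\{t_-\ge\min(a,u)\}$. Integration by parts gives
$$
\mathbb E(B-A)(L_-/\kappa)=\int_0^\infty\kappa^2e^{-\kappa v}\int_0^v\big(B(u)-A(u)\big)\,du\,dv .
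$$
It remains to show that the inner integral is nonnegative for every $v$.

**Step 4: Comparing $A$ and $B$.** Let $u\le\min(a,1.3)$. Then $\psi(0.59u)\le(1.18+0.59^2)u\le1.55u$. By (7) and (8),
$$
A(u)\le\Gamma(0.59u)\le e^{-u}\le B(u).
$$
If $a\le1.3$, then also $A(u)\le A(a)\le B(a)=B(u)$ for $u>a$, so $A\le B$ everywhere.

If $a>1.3$, the last display covers $v\le1.3$. For $v>1.3$,
$$
\int_0^vA\le\frac{\mathbb E\psi(Z_+)}{1.55}\le\frac{2(0.474)+0.394/1.3}{1.55}<0.81,
$$
whereas
$$
\int_0^vB\ge\int_0^{1.3}(1-0.55u)\,du>0.83 .
$$
This proves (6). ∎

### A.3 Proof of Proposition 3

For $w=w_{\rm GLS}$, the variables $W$ and $X$ are independent. The coverage bound follows from (2) and Proposition 2.

For sharpness, fix any $w$ and any $\theta$ with $\eta>0$. Let $\Lambda$ be the $\|\cdot\|_\Sigma$-ball in $\mathcal W$ with center $w$ and radius $c\sigma_w$. By (1), some $\lambda\in\Lambda$ has $b_0=c\eta$. For the lower interval, choose $b_0=-c\eta$ instead.

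As $c\to0$, $\mathbb P(\mathcal N)\to\alpha$. As $c\to\infty$, we have $V/c\to\eta$ and $\mathrm{cv}(c\hat\eta)/c\to\hat\eta$, so $\mathbb P(\mathcal N)\to\mathbb P\{\hat\eta<\eta\}=\beta$. When $w=w_{\rm GLS}$, these balls are bounded variance classes. ∎

### A.4 Proof of Proposition 4

**Part (i).** If $b=0$, then $\mathbb P(\mathcal N)\le\alpha$. Suppose $b>0$, and define
$$
E_1=\{V>\mathrm{cv}(b)\},\qquad E_2=\{\hat b<b\}=\{U<\beta\}.
$$
Then $\mathcal N\subseteq E_1\cup E_2$, $\mathbb P(E_1)\le\alpha$, and $\mathbb P(E_2)=\beta$. With $k=h/c^2$, Proposition 1 reads
$$
\log(U/\beta)\le k(\hat b^2-b^2). \tag{9}
$$
Let $M=z_{1-\alpha/4}$ and $\ell_0=\log(1+\alpha/(4\beta))$.

*Case 1: $k(2bM+M^2)\le\ell_0$.* If $\hat b\le b+M$, then (9) gives $U\le\beta+\alpha/4$. If $\hat b>b+M$, then noncoverage requires $|W-b_0|>M$, which has probability $\alpha/2$. Thus $\mathbb P(\mathcal N)\le\beta+3\alpha/4$.

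*Case 2: $k(2bM+M^2)>\ell_0$.* Here $1/k\le C_0(1+b)$, where $C_0=(2M+M^2)/\ell_0$. Choose $\varepsilon>0$ so that $C_0\varepsilon+\sqrt{C_0\varepsilon}=\beta/4$, and define
$$
E_3=\{U<\beta e^{-\varepsilon}\},\qquad S=\{V\le\mathrm{cv}(b)-\beta/4\}.
$$
Outside $E_3$, (9) gives $b^2-\hat b^2\le C_0\varepsilon(1+b)$, and hence
$$
b-\hat b\le\min\{b,\ C_0\varepsilon(1+b)/b\}\le C_0\varepsilon+\sqrt{C_0\varepsilon}=\beta/4 .
$$
Since $\mathrm{cv}$ is increasing and 1-Lipschitz, $\mathcal N$ is disjoint from $S\setminus E_3$. The density of $V$ is at most one, so $\mathbb P(S^c)\le\alpha+\beta/4$. This gives two bounds:
$$
\mathbb P(\mathcal N)\le\alpha+\beta/4+\mathbb P(S\cap E_3),\qquad
\mathbb P(\mathcal N)\le\alpha+\beta-\mathbb P\big(S\cap(E_2\setminus E_3)\big). \tag{10}
$$
The first suffices if $\mathbb P(S\cap E_3)\le\beta/2$. Otherwise $\mathbb P(E_3\mid S)\in[\beta/2,1/2]$, and I use the second.

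Write $E_j=\{\sqrt X<r_j\}$ for $j=2,3$. The law of $\sqrt X$ is a mixture of central chi laws. A central chi density $f$ with mode $r_0$ satisfies $(\log f)''\ge-2$ beyond $r_0$, so $1\ge f(r_0)\int_0^\infty e^{-u^2}du$. The density of $\sqrt X$ is therefore at most two, and
$$
r_2-r_3\ge\Delta:=\beta(1-e^{-\varepsilon})/2 .
$$

A standard normal law conditioned on a convex set satisfies the Gaussian isoperimetric inequality: the $\Delta$-neighborhood of a set of probability $p$ has probability at least $\Phi(z_p+\Delta)$ (Bakry and Ledoux, 1996; Caffarelli, 2000). In terms of the standard normal vector $\Sigma^{-1/2}(\hat\theta-\theta)$, the set $S$ is a slab or a half-space, and $\sqrt X$ is 1-Lipschitz. Since $\mathbb P(S)\ge1/2$,
$$
\mathbb P\big(S\cap(E_2\setminus E_3)\big)\ge\delta_1:=\tfrac12\min_{p\in[\beta/2,1/2]}\{\Phi(z_p+\Delta)-p\}>0 .
$$
Part (i) follows with $\delta=\min\{\alpha/4,\beta/4,\delta_1\}$.

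**Part (ii).** Assume $\alpha=\beta$ and put $z=z_{1-\alpha}$. I suppress the sequence index. By passing to subsequences, it suffices to treat two cases.

*Case 1: $\eta^2/d\to0$.* Then $d\to\infty$. Choose a unit vector $u$ of which $v_w$ is a multiple, and write $X=Y_u^2+X_\perp$ with $Y_u=u'Y$. By (1), $X_\perp$ is independent of $(W,Y_u)$. Let $\tilde X=\tilde Y_u^2+X_\perp$, where $\tilde Y_u$ is a copy of $Y_u$ independent of everything else. Proposition 2 applies to $(W,\tilde X)$.

The variable $X_\perp$ is the sum of a central $\chi^2_{d-2}$ variable and an independent term. The $\chi^2_{d-2}$ density is unimodal with maximum $O(d^{-1/2})$. Shifting $X_\perp$ by $y$ therefore changes its law by $O(|y|/\sqrt d)$ in total variation. Conditioning on $(W,Y_u,\tilde Y_u)$ shows that the total variation distance between $(W,X)$ and $(W,\tilde X)$ is
$$
O\big(\mathbb E|Y_u^2-\tilde Y_u^2|/\sqrt d\big)=O\big((1+\eta)/\sqrt d\big)=o(1).
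$$
Hence $\mathbb P(\mathcal N)\le\alpha+o(1)$.

*Case 2: $d/\eta^2\to\nu<\infty$.* Then $\eta\to\infty$. With $\xi=Y-\mu$ and $s=\sqrt{1+\nu/2}$,
$$
G^0:=\frac{X-\eta^2-d}{2s\eta}=\frac1s\left(\frac{\mu'\xi}{\eta}+\frac{\|\xi\|^2-d}{2\eta}\right)\to_dN(0,1).
$$
The pair $(W-b_0,G^0)$ is jointly normal in the limit along a subsequence. Indeed, $W$ and $\mu'\xi$ involve at most two directions of $\xi$, and their contribution to the quadratic term is $o_p(1)$.

The same calculation at noncentrality $(\eta+v)^2$, for fixed $v\in\mathbb R$, gives
$$
\frac{x((\eta+v)^2)-\eta^2-d}{2\eta}\to v-sz .
$$
The left side is increasing in $v$, so the convergence is locally uniform. Inverting it yields $\hat\eta-\eta=s(z+G^0)+o_p(1)$.

Pass to a further subsequence on which $b$ is bounded or diverges. If $b$ is bounded, then $c\to0$ and $\hat b-b\to_p0$. Since $V$ has density at most one, $\mathbb P(\mathcal N)\le\alpha+o(1)$. If $b\to\infty$, pass to a subsequence on which $b_0/b$ converges. Lemma 1 in Appendix C, with $k_n=cs$, gives the same conclusion.

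The statement about worst-case coverage follows by combining this bound with the sharpness part of Proposition 3.

**Part (iii).** Let $z=z_{1-\alpha}$, $\Sigma=\mathrm{diag}(\varsigma^2,1-\varsigma^2)$, $\theta=(0,z)'$, and $\lambda=(0,1)'$. The default center is $w=(1/2,1/2)'$, and $\sigma_w=D_w=1/2$, so $c=1$. We may take $Y=\hat\theta_2-\hat\theta_1\sim N(z,1)$. Then $W=2z-Y-2\hat\theta_1$, and $\hat\theta_1\to_p0$ as $\varsigma\to0$.

Let $q=q_{1-\alpha}$ be the two-sided critical value. I claim that $2z-Y>q(\hat\eta)$ whenever $Y<y_0$, for some $y_0>0$. Note that $q(0)=z_{1-\alpha/2}<2z$, because $\bar\Phi(2z)\le e^{-3z^2/2}\alpha<\alpha/2$. This proves the claim for $Y$ near zero, where $\hat\eta=0$, and for any $Y\le0$ with $\hat\eta=0$.

Now let $Y=-y<0$ and $s=\hat\eta>0$. The definition of the UCB gives $\bar\Phi(s-y)-\bar\Phi(s+y)=\alpha$. Thus $u=z+y-s$ is positive, and $\bar\Phi(s+y)=\int_0^u\phi(z-v)\,dv$. Since $u\le z+s+y$,
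$$
\bar\Phi(2z+s+y)<e^{-2z(z+s+y)}\bar\Phi(s+y)\le\int_0^ue^{-2zv}\phi(z-v)\,dv=\alpha-\bar\Phi(z+u).
$$
This says that $\mathbb P\{|N(s,1)|>2z+y\}<\alpha$, which proves the claim.

By the portmanteau theorem,
$$
\liminf_{\varsigma\to0}\mathbb P\{W>q(\hat\eta)\}\ge\mathbb P\{Y<y_0\}>\alpha .
$$
The event on the left implies noncoverage for the two-sided and upper intervals. Replacing $\theta$ by $-\theta$ handles the lower interval. ∎

### A.5 Proof of Proposition 5

Since $v_{w_{\rm GLS}}=0$, the set $\{v_a:a\in\mathcal A\}$ is an $m$-dimensional linear subspace of $\mathbb R^d$. Let $\Pi$ be the orthogonal projection onto it. Then $v_{\pi(\lambda)}=\Pi v_\lambda$.

The whitened regressors $\Sigma^{1/2}a$ span $\Sigma^{-1/2}\mathbf 1$ together with the range of $O\Pi$. Hence $X_{\mathcal A}=\|(I-\Pi)Y\|^2$. This is chi-squared with $d-m$ degrees of freedom and noncentrality $\|(I-\Pi)\mu\|^2$.

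Fix $\lambda\in\Lambda$. By (1), $X_{\mathcal A}$ is independent of $\hat\tau_{\pi(\lambda)}$, and
$$
|\tau_\lambda-\tau_{\pi(\lambda)}|\le\|\lambda-\pi(\lambda)\|_\Sigma\,\|(I-\Pi)\mu\| .
$$
If $m<d$, Proposition 2 shows that the interval indexed by $\lambda$ in (3) covers $\tau_\lambda$ with probability at least $1-\max\{\alpha,\beta\}$. If $m=d$, that interval is the conventional level $1-\alpha$ CI. ∎

## Appendix B. Proof of Proposition 6

Assume $\alpha=\beta$ and put $z=z_{1-\alpha}$. It suffices to show that each subsequence of $(P_n,\lambda_n)$ has a further subsequence along which the limit superior of the noncoverage probability is at most $\alpha$.

Take the subsequence from Assumption 3, so that $\hat w_n\to_pw_{\rm GLS}$. By its second and third conditions, we may also assume $\lambda_n\to\lambda$ with $\|\lambda-w_{\rm GLS}\|_\Sigma\le D$. Subtracting a common multiple of $\mathbf 1$ from $\theta_n$ and $\hat\theta_n$ does not affect coverage, so assume $\mathbf 1'\theta_n=0$.

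Write $\vartheta_n=\sqrt n\theta_n$, $Z_n=\sqrt n(\hat\theta_n-\theta_n)$, and $\hat\sigma_n=\|\hat w_n\|_{\hat\Sigma_n}$. Let $\hat H_n$ be $H$ computed under $\hat\Sigma_n$. Noncoverage has the form (2), with
$$
X_n=\hat H_n(\vartheta_n+Z_n)^2,\qquad c_n=\hat D_n/\hat\sigma_n\to_pc\in(0,\infty),\qquad W_n=b_{0n}+T_n,
$$
where $b_{0n}=(\lambda_n-\hat w_n)'\vartheta_n/\hat\sigma_n$ and $T_n=-\hat w_n'Z_n/\hat\sigma_n$. After passing to a further subsequence, one of two cases holds.

*Case 1: $\vartheta_n\to\vartheta$.* The UCB is a continuous function of $X_n$. Hence $V_n-\mathrm{cv}(c_n\hat\eta_n)$ converges in distribution to its counterpart in the normal model with parameter $\vartheta$, center $w_{\rm GLS}$, and maximum distance $D$. In the limit, $V$ has a density and is independent of $\hat\eta$, so there is no atom at zero. Proposition 2 gives the result.

*Case 2: $\|\vartheta_n\|\to\infty$ and $\vartheta_n/\|\vartheta_n\|\to\vartheta$.* Here $H(\vartheta)>0$, since $\vartheta$ is a unit vector orthogonal to $\mathbf 1$. Put $\eta_n=\hat H_n(\vartheta_n)$ and $b_n=c_n\eta_n$. Then $b_n\to_p\infty$, and $b_{0n}/b_n$ converges in probability to a constant. Also, $|b_{0n}|\le b_n$ whenever $\lambda_n\in\hat\Lambda_n$.

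Let $Q=\Sigma^{-1/2}OO'\Sigma^{-1/2}$, so that $H(\theta)^2=\theta'Q\theta$ and $Q\Sigma Q=Q$. Expanding the quadratic form gives
$$
\sqrt{X_n}-\eta_n=\vartheta'QZ_n/H(\vartheta)+o_p(1).
$$
The leading term and $T_n$ are asymptotically jointly normal with standard margins.

For fixed $d$, $\sqrt{x(s^2)}-s\to-z$ as $s\to\infty$. Thus $\hat\eta_n=\sqrt{X_n}+z+o_p(1)$. Lemma 1 now applies with $\hat b_n=c_n\hat\eta_n$ and $k_n=c$. ∎

## Appendix C. Supplementary Lemma

**Lemma 1.** *Let $z=z_{1-\alpha}$ and $W_n=b_{0n}+T_n$. Suppose that*

1. *$b_n\to_p\infty$, $\hat b_n/b_n\to_p1$, and $b_{0n}/b_n$ converges in probability to a constant;*
2. *$|b_{0n}|\le b_n$ with probability tending to one;*
3. *$\hat b_n-b_n=k_n(z+G_n)$ for constants $k_n>0$, where $(T_n,G_n)$ converges in distribution to a jointly normal pair $(T,G)$ with standard margins.*

*Then $\limsup_n\mathbb P\{|W_n|>\hat b_n+z\}\le\alpha$.*

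Since $V_n\le|W_n|$ and $\mathrm{cv}(s)\ge s+z$, this bounds noncoverage for all three versions of the interval.

*Proof.* After changing the signs of $b_{0n}$ and $T_n$ if necessary, the limit of $b_{0n}/b_n$ is nonnegative. Dividing by $b_n$ then shows that $\mathbb P\{-W_n>\hat b_n+z\}\to0$.

When $|b_{0n}|\le b_n$, the event $W_n>\hat b_n+z$ implies
$$
\frac{T_n-k_nG_n}{1+k_n}>z .
$$
Along any subsequence with $k_n/(1+k_n)\to\rho\in[0,1]$, the left side converges in distribution to $(1-\rho)T-\rho G$. This is a centered normal variable with standard deviation at most one. Since $z>0$, it is at least $z$ with probability at most $\alpha$. ∎
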